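# Threshold Calibration and Reliable Decisions: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision maker who acts on a probabilistic forecast wants the loss it predicts to equal the loss later incurred. The main theorem of Sahoo, Zhao, Chen and Ermon (2021) asserts that this holds for all threshold rules and threshold losses exactly when the forecaster is threshold-calibrated. That theorem cannot be proved at full strength, because it is false: one forecaster with four inputs refutes both implications. We give a short proof of the guarantee used in applications, where the rule and the loss share a threshold. The proof rests on two inclusions of events and needs no regularity assumptions. We then determine which continuous forecasters satisfy the published equivalence under every label distribution. Gaussian forecasters are among them, and for all of them threshold calibration coincides with distribution calibration.

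## 1 Introduction

Before committing to a policy, a decision maker would like to know what it will cost. Suppose a reservoir operator releases water whenever the forecast probability that inflow exceeds a level $s$ is high, and suffers damage according to whether inflow exceeds a level $t$. The forecasts alone give an estimate of the policy's average loss. Sahoo et al. [9] call the error of this estimate the **reliability gap**. They introduce **threshold calibration** to control it, and state the following as their Theorem 1.

**Published Claim.** *Threshold calibration is equivalent to a zero reliability gap for every pair of a threshold rule and a threshold loss.*

Our aim was a simpler proof of this claim. We fall short of that aim, necessarily, because the claim is false. As written it allows $s\ne t$, and then both implications fail. Its published proof and the accompanying experiments take $s=t$. Under that reading threshold calibration is sufficient but still not necessary, a failure already implicit in work of Gneiting and Resin [3].

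We prove what can be retained. First, we give a short proof of sufficiency when $s=t$, for arbitrary forecasters, along with the exact condition for a zero gap (Theorem 1). Second, we give an explicit counterexample to all the remaining implications (Theorem 2). Third, we find the largest class of continuous forecasters for which the claim holds as written, whatever the label distribution (Theorem 3).

## 2 Preliminaries

### 2.1 Notation and Forecasting Setup

Let $X$ be the input and $Y$ a real label. A forecaster $h$ measurably assigns a cumulative distribution function (CDF) $h[x]$ to each input, and $h^*[x]$ denotes the true conditional CDF. We abbreviate

$$F=h[X],\qquad G=h^*[X],\qquad Z=F(Y).$$

Given $X$, the label $Y$ has CDF $G$, and a simulated label $\tilde Y$ has CDF $F$. Conditioning on $F$ means conditioning on all the variables $F(t)$ together. Identities between random variables hold almost surely.

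Thresholds range over $\mathbb R$. Lemma 1 and Theorem 1 are proved for fixed thresholds, so they apply unchanged if thresholds are restricted to a label space $\mathcal Y\subset\mathbb R$.

### 2.2 Threshold Decisions

The actions are $0$ and $1$. A **threshold rule at $s$** has the form $\delta(X)=\mathbb I(F(s)\le\alpha)$ or $\delta(X)=\mathbb I(F(s)\ge\alpha)$, with $\alpha\in[0,1]$. A **threshold loss at $t$** has the form

$$\ell(y,a)=c_{1,a}\,\mathbb I(y\le t)+c_{0,a}\,\mathbb I(y>t),$$

with arbitrary real costs $c_{i,a}$. The forecast's expected loss for each action depends only on $F(t)$, so a decision maker who minimizes it can use a rule with $s=t$.

## 3 Reliable Decision-Making under Threshold Calibration

### 3.1 Reliability Gap

**Definition 1** (Reliability Gap [9]). *The gap of a rule $\delta$ under a loss $\ell$ is*

$$\gamma(\delta,\ell)=\big|\mathbb E[\ell(Y,\delta(X))]-\mathbb E[\ell(\tilde Y,\delta(X))]\big|.$$

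We call $h$ **fully reliable** if the gap vanishes for all threshold rules and threshold losses. This is the condition in the Published Claim. We call $h$ **matched-reliable** if the gap vanishes whenever the rule and the loss have the same threshold.

**Lemma 1.** *Fix $s$ and $t$. The gap vanishes for all rules at $s$ and all losses at $t$ if and only if*

$$\mathbb E[G(t)-F(t)\mid F(s)]=0.$$

Proofs are collected in Appendix A, and the counterexample is in Appendix B.

### 3.2 Threshold Calibration

**Definition 2** (Threshold Calibration [9]). *The forecaster is threshold-calibrated if*

$$\Pr[Z\le c\mid F(s)\le\alpha]=c$$

*for all $s$ and all $\alpha,c\in[0,1]$ for which the conditioning event has positive probability.*

Taking $\alpha=1$ shows that $Z$ is uniform on $[0,1]$. The other values of $\alpha$ then say that the joint CDF of $Z$ and $F(s)$ factorizes. Definition 2 is therefore equivalent to

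$$Z\text{ is uniform and, for each }s,\text{ independent of }F(s).\tag{1}$$

**Theorem 1.** *A forecaster is matched-reliable if and only if*

$$\Pr[Y\le t\mid F(t)]=F(t)\quad\text{for every }t.\tag{2}$$

*Every threshold-calibrated forecaster satisfies (2), and so is matched-reliable.*

The reason is that the event $Y\le t$ lies between the events $Z<F(t)$ and $Z\le F(t)$. Given $F(t)$, both have probability $F(t)$ by (1).

The next result shows that the implication in Theorem 1 cannot be extended to unequal thresholds or reversed.

**Theorem 2.** *There is a forecaster on four equally likely inputs with the following properties.*

*(a) Under one label distribution, it is threshold-calibrated but not fully reliable.*

*(b) Under another, it is fully reliable but not threshold-calibrated.*

*All forecast and true CDFs are continuous and strictly increasing on their common support $[0,4]$.*

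Part (b) also refutes necessity for every smaller collection of rule–loss pairs, such as matched pairs or losses paired with their Bayes rules.

### 3.3 Comparison to Existing Proofs

The sufficiency argument in [9, Appendix B.3] treats only $s=t$. It substitutes the random value $F(t)$ for the constant $c$ in Definition 2 without justification, and then expands the loss cost by cost. Reading the definition as independence justifies the substitution and handles flat pieces of $F$ in the same step. A single identity replaces the expansion, and no separate lemma about the complementary event $F(s)>\alpha$ is needed.

The necessity argument in [9] correctly reaches (2). It then asserts that $\Pr[Z\le c\mid F(t)=\alpha]=c$ for all $c$, although (2) concerns only $c=\alpha$. Theorem 2(b) shows that this step cannot be repaired.

Gneiting and Resin [3, Section 2.3] note that Definition 2 implies (2) when there are countably many forecasts, all continuous and strictly increasing on a common support interval. The argument they indicate inverts the CDFs and conditions on atoms of the law of $F(t)$. The proof here uses neither step and none of those assumptions.

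## 4 Recovering the Equivalence

Both sides of the Published Claim condition on one value $F(s)$ at a time. The counterexample exploits an error pattern that no single value detects. To describe such patterns, let

$$\mathcal N=\{W:\ W\text{ is a bounded measurable function of }F,\ \ \mathbb E[W\mid F(s)]=0\text{ for all }s\}.$$

**Definition 3** (Separating Forecaster). *The forecaster is separating if every $W\in\mathcal N$ is zero almost surely.*

This property depends on $h$ and the law of $X$, but not on the labels.

**Definition 4** (Distribution Calibration [9, 10]). *The forecaster is distribution-calibrated if $Z$ is uniform and independent of $F$.*

**Theorem 3.** *Fix the law of $X$ and a forecaster $h$ whose CDFs are continuous. The following are equivalent.*

*(a) The forecaster is separating.*

*(b) For every $h^*$, threshold calibration, distribution calibration and full reliability are equivalent.*

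*(c) For every $h^*$, the Published Claim holds.*

For a separating forecaster, an error that averages to zero given each $F(s)$ also does so given $F$, which merges the three conditions. Conversely, the claim forces $\mathcal N$ to be closed under multiplication by so many functions of $F$ that it must be trivial.

**Proposition 1.** *Let $\Phi$ be a continuous CDF that is strictly increasing on $\mathbb R$. Every forecaster of the form*

$$h[x](y)=\Phi\!\left(\frac{y-\mu(x)}{\sigma(x)}\right),\qquad \sigma(x)>0,$$

*is separating, whatever the law of $X$.*

Thus the Published Claim holds as written for Gaussian, Laplace and logistic forecasters. Within each of these families, however, exact threshold calibration is no weaker than distribution calibration.

## 5 Related Work

**Calibration.** The closest work is that of Gneiting and Resin [3], who call Definition 2 *strong* threshold calibration and write it in a conditional form equivalent to (1). Condition (2) is the threshold calibration of Henzi, Ziegel and Gneiting [4]. Proposition 2.17(b) of [3] shows that (2) does not imply Definition 2. Together with Lemma 1, this already refutes necessity for matched thresholds. Their Proposition 2.17(a) separates Definition 2 from distribution calibration using four equally likely, partly overlapping CDFs, and our counterexample is of the same kind. Resin, Yang and Gneiting [8] develop the surrounding hierarchy further. We are not aware of earlier statements of Theorem 2 for full reliability, or of Theorem 3.

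**Forecasting and Decision Making.** Zhao et al. [11] study accurate loss estimation under the name decision calibration. For binary outcomes, its relation to ordinary calibration appears in [2, Proposition 19] and [6, Proposition H.3]. The latter uses the same signed-measure argument as Lemma 1. We claim no novelty for that lemma or for the equivalence with (2).

**Classical Tools.** The inclusions behind Theorem 1 are those of inverse transform sampling. The product of signs in Theorem 2 is Bernstein's example of pairwise independence. Proposition 1 is the Cramér–Wold argument [1] applied to a signed measure. Identity (5) below has the form of Pitman's $2M-X$ transform [7]. The measure theory we use is standard; see [5].

## 6 Limitations

Our results concern exact calibration in the population. We do not assess the recalibration algorithm of [9], its convergence theorem, or its empirical performance. Those experiments use matched thresholds, the case covered by Theorem 1. Theorem 3 assumes continuous forecasts. Proposition 1 does not cover general mixtures, or Gaussian forecasts that recalibration has moved out of a location–scale family.

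## 7 Conclusion

Threshold calibration is an independence condition, and from this it follows in a few lines that losses are predicted correctly when the rule and the loss share a threshold. In general it is neither necessary nor sufficient for full reliability. Among continuous forecasters, the published equivalence holds under all label distributions exactly for the separating ones.

## A Proofs

### A.1 Proof of Lemma 1

Conditioning on $X$ gives

$$\gamma(\delta,\ell)=\Big|\mathbb E\big[(c_{1,\delta(X)}-c_{0,\delta(X)})\,(G(t)-F(t))\big]\Big|.\tag{3}$$

The first factor is a function of $F(s)$, which proves sufficiency.

For necessity, take $c_{1,1}=1$, all other costs zero, and $\delta(X)=\mathbb I(F(s)\le\alpha)$. By (3), the finite signed measure $S\mapsto\mathbb E[(G(t)-F(t))\,\mathbb I(F(s)\in S)]$ on $[0,1]$ vanishes on every interval $[0,\alpha]$. Hence it is zero. $\square$

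### A.2 Proof of Theorem 1

Since $\mathbb E[G(t)\mid F(t)]=\Pr[Y\le t\mid F(t)]$, the first assertion is Lemma 1 with $s=t$. For the second, $F$ is nondecreasing, so

$$\{Z<F(t)\}\ \subseteq\ \{Y\le t\}\ \subseteq\ \{Z\le F(t)\}.\tag{4}$$

By (1), $Z$ is uniform given $F(t)$. Both outer events therefore have conditional probability $F(t)$, and so does the middle one. $\square$

### A.3 Proof of Theorem 3

**(a) implies (b).** We prove a cycle of implications.

1. Suppose $h$ is threshold-calibrated. By (1), $\Pr[Z\le c\mid F]-c$ lies in $\mathcal N$ for each $c\in[0,1]$, so it is zero. This is distribution calibration.

2. Suppose $h$ is distribution-calibrated. Conditioning (4) on $F$ gives $\mathbb E[G(t)-F(t)\mid F]=0$. The tower property and Lemma 1 give full reliability.

3. Suppose $h$ is fully reliable. By Lemma 1, $\Pr[Y\le t\mid F]-F(t)$ lies in $\mathcal N$ for each $t$, so it is zero. Thus $(F,Y)$ and $(F,\tilde Y)$ have the same law. As $F$ is continuous, $F(\tilde Y)$ is uniform given $F$. The same then holds for $Z$, which gives (1).

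**(b) implies (c).** This is immediate.

**(c) implies (a).** Put $\Lambda(c)=\min(c,1-c)$. We use the following construction here and in Appendix B.

**Lemma 2.** *Suppose the forecasts are continuous, $W\in\mathcal N$ and $|W|\le1$. Then $G(y)=F(y)+W\Lambda(F(y))$ is a conditional CDF under which $h$ is threshold-calibrated.*

*Proof.* For $|w|\le1$, the map $c\mapsto c+w\Lambda(c)$ is continuous, nondecreasing and fixes $0$ and $1$. So $G$ is a CDF. For $0<c<1$, let $q$ be the largest solution of $F(q)=c$. Then $Z\le c$ exactly when $Y\le q$, and

$$\Pr[Z\le c\mid X]=G(q)=c+W\Lambda(c).$$

Conditioning on $F(s)$ removes the last term and gives (1). $\square$

Now assume (c), and let $W\in\mathcal N$, rescaled so that $|W|\le 1$. Under the distribution in Lemma 2, $h$ is threshold-calibrated and hence fully reliable. Lemma 1 then shows that $W\Lambda(F(t))\in\mathcal N$ for every $t$. Members of $\mathcal N$ have mean zero, so iterating gives

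$$\mathbb E\Big[W\prod_{j=1}^k\Lambda(F(t_j))\Big]=0$$

for all $k\ge0$ and all $t_1,\dots,t_k$, with repetitions allowed.

By polynomial approximation, a finite signed measure on a cube is zero if all its moments vanish. Hence $\mathbb E[W\,\mathbb I_E]=0$ for every event $E$ determined by finitely many of the variables $\Lambda(F(t))$. The $\pi$–$\lambda$ theorem extends this to the $\sigma$-algebra that they generate.

That $\sigma$-algebra is the one generated by $F$, because

$$F(t)=2\sup_{r<t,\ r\in\mathbb Q}\Lambda(F(r))-\Lambda(F(t)).\tag{5}$$

Indeed, by continuity the supremum is $\min(F(t),\tfrac12)$, and (5) follows in both cases $F(t)\le\frac12$ and $F(t)\ge\frac12$. Since $W$ is a function of $F$, we may take $E=\{W>0\}$ and $E=\{W<0\}$. Thus $W=0$. $\square$

### A.4 Proof of Proposition 1

Let $V=(1/\sigma(X),\,-\mu(X)/\sigma(X))$, so that $F(s)=\Phi(sV_1+V_2)$. Since $\Phi$ is strictly increasing, $sV_1+V_2$ is a measurable function of $F(s)$. Every $W\in\mathcal N$ therefore satisfies

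$$\mathbb E\big[We^{i\lambda(sV_1+V_2)}\big]=0\qquad\text{for all }\lambda,s\in\mathbb R.$$

The vectors $(\lambda s,\lambda)$ are dense in $\mathbb R^2$. The Fourier transform of the finite signed measure $S\mapsto\mathbb E[W\,\mathbb I(V\in S)]$ is continuous, so it vanishes everywhere. By uniqueness of Fourier transforms the measure is zero, that is, $\mathbb E[W\mid V]=0$. But $W$ is a function of $F$, hence of $V$, so $W=0$. $\square$

## B Counterexample

We prove Theorem 2. Let $X=(A,B)$, where $A$ and $B$ are independent uniform signs in $\{-1,1\}$. Let $F$ interpolate linearly between the following values.

| $y$ | $0$ | $1$ | $2$ | $3$ | $4$ |
|---|---|---|---|---|---|
| $F(y)$ | $0$ | $(2+A)/8$ | $1/2$ | $(6+B)/8$ | $1$ |

Every slope on $[0,4]$ is $1/8$ or $3/8$. The value $F(s)$ depends only on $A$ when $s\le2$, and only on $B$ when $s\ge2$. Therefore

$$\mathbb E[AB\mid F(s)]=0\quad\text{for every }s.\tag{6}$$

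Since $F$ determines both signs, $AB\in\mathcal N$.

**(a) Threshold-calibrated but not fully reliable.** Let

$$G(y)=F(y)+\tfrac12AB\,\Lambda(F(y)).$$

This CDF is continuous and strictly increasing on $[0,4]$, and Lemma 2 shows that $h$ is threshold-calibrated.

Take the rule $\delta(X)=\mathbb I(F(3)\ge3/4)=\mathbb I(B=1)$. Take the zero–one loss at $t=1$, with $c_{1,0}=c_{0,1}=1$ and $c_{1,1}=c_{0,0}=0$. Then

$$c_{1,\delta(X)}-c_{0,\delta(X)}=-B,\qquad G(1)-F(1)=\frac{AB(2+A)}{16}.$$

By (3),

$$\gamma(\delta,\ell)=\frac{|\mathbb E[2A+1]|}{16}=\frac1{16}\ne0.$$

**(b) Fully reliable but not threshold-calibrated.** Let

$$G(y)=F(y)+AB\,d(y),\qquad d(y)=\frac{\max(0,\,1-|y-1|)}{16}.$$

This is a continuous CDF whose slopes on $[0,4]$ are at least $1/16$. By (6),

$$\mathbb E[G(t)-F(t)\mid F(s)]=d(t)\,\mathbb E[AB\mid F(s)]=0$$

for all $s$ and $t$. Lemma 1 gives full reliability.

On the other hand, $Z\le1/8$ exactly when $Y\le1/(2+A)$, so

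$$\Pr[Z\le\tfrac18\mid A,B]=\frac18+\frac{AB}{16(2+A)}.$$

The event $F(3)\le3/4$ is the event $B=-1$. Averaging over $A$ gives

$$\Pr[Z\le\tfrac18\mid F(3)\le\tfrac34]=\frac18+\frac12\Big(\frac1{16}-\frac1{48}\Big)=\frac7{48}\ne\frac18.$$

This violates Definition 2. $\square$
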